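# Iterative Atom Refinement at Growing Sparsity: A Moving Pole and a Staircase of Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative Atom Refinement (IAR) repeatedly averages the fraction $1/K$ of the observations that correlate best with its current iterate. For $K$ orthonormal atoms and fixed sparsity $s$, it is known to isolate one atom in three steps. We determine what it computes when $s$ grows. If $s=K^\beta$ and $1/(1-\beta)$ is not an integer, the centered iterate approaches the sum of exactly $\lfloor 1/(1-\beta)\rfloor$ atoms, and it needs $(1+o(1))\sqrt s/\log K$ steps to do so. Isolation of a single atom has a sharp threshold at $s=\sqrt K$. If the selected fraction is changed to $s/K$, the same iteration recovers one atom exactly, up to linear sparsity $s\le(1/2-\varepsilon)K$. Both results come from one principle: the atom-selection frequencies remain an approximate Möbius transformation of the initial correlations, and an atom is captured when the pole of this transformation reaches it.

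## 1. Introduction

We ask how many atoms one run of Iterative Atom Refinement captures, and when it captures them. The algorithm is due to Christie, Moscoso, Novikov, Papanicolaou, and Tsogka [5]. For fixed sparsity, their answer is one atom, after three steps. We show that both parts of this answer change when the sparsity grows, and we find the laws that replace them.

The data are $\mathbf y_i=\mathbf A\mathbf x_i$, $1\le i\le M$. The dictionary $\mathbf A=[\mathbf a_1,\dots,\mathbf a_K]$ has orthonormal columns, and each $\mathbf x_i$ is a binary vector with $s$ ones. At each step, IAR selects the $L$ samples best correlated with its iterate and averages them. The choice in [5] is $L=M/K$. As in [5], we follow the *atom-selection frequency* $p_k^{(r)}$, the fraction of the samples averaged at step $r$ that contain atom $k$.

The monotonicity principle of [5] says that the order of these frequencies is conserved. We find that, at growing sparsity, their cross-ratios are approximately conserved as well. If $g_1>g_2>\cdots$ are the rescaled initial correlations, the frequencies of the atoms not yet captured satisfy
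$$
p_k^{(r)}\approx\mu_r+\lambda_r\,\frac{g_k}{1-\gamma_rg_k}.
$$
The pole $1/\gamma_r$ descends from $+\infty$ at an explicit rate. When it reaches $g_1$, the frequency $p_1$ rises to one. The pole then continues toward $g_2$, and captures continue for as long as $L$ samples can share all the captured atoms. For $L=M/K$ this produces a staircase with jumps at
$$
s=K^{1/2},\ K^{2/3},\ K^{3/4},\ \dots
$$
For $L=sM/K$ there is room for exactly one atom, and it is recovered even at linear sparsity.

The main difficulty is that the iteration is discontinuous and must be followed for nearly $\sqrt s$ steps. Expanding one step requires that the coordinates of the iterate stay away from a lattice, while the error of the expansion could move them toward one. We show that this error is much smaller on average than in the worst coordinate, which closes the induction.

Among correlation-based methods, that of Arora, Ge, and Moitra [2] reaches roughly square-root sparsity, and that of Novikov and White [11] reaches almost linear sparsity. Both allow overcomplete dictionaries. Closer to our question, Chen et al. [4] show for constant $s$ that a sparse-autoencoder neuron learns a feature when its activation frequency lies in a suitable band. Pali and Schnass [13] observe combinations of two atoms in spurious fixed points of another thresholding iteration. Here a sum of atoms is provably the typical outcome, and we identify its terms.

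Optimization-based methods are already known to recover orthogonal dictionaries at linear sparsity [3, 7, 14], and we do not improve their sample bounds. Our contribution is a sharp description of IAR, for which we know of no guarantee beyond [5]. To second order, its step is a shifted version of the tensor power step of [1], which also favors the largest initial coordinate. The staircase arises beyond that approximation, because frequencies saturate at one.

Section 2 states the recovery results. Section 3 formulates the moving-pole principle and derives them from it. Sections 4 and 5 contain the deferred proofs, and Section 6 concludes. Appendix A proves the local limit theorem that we use.

## 2. Iterative Atom Refinement

### 2.1. The algorithm and the model

**Algorithm (IAR [5], with selection size $L$).**

1. **Initialization.** Choose $\mathbf d^{(0)}$ uniformly on the unit sphere.
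2. **Selection.** Let $S^{(r)}$ index the $L$ largest values of $\langle\mathbf d^{(r)},\mathbf y_i\rangle$. Ties may be broken arbitrarily.
3. **Update.** Put $\mathbf m^{(r+1)}=L^{-1}\sum_{i\in S^{(r)}}\mathbf y_i$, and let $\mathbf d^{(r+1)}$ be its normalization.

Thus $\mathbf m^{(r)}=\mathbf Ap^{(r)}$. The mean $\bar{\mathbf y}$ of all the data has norm about $s/\sqrt K$, so we measure recovery by the centered iterate $\mathbf m^{(r)}-\bar{\mathbf y}$.

**Theoretical Assumptions.** We have $\mathbf A^T\mathbf A=\mathbf I_K$ and $K\to\infty$, and $s$ grows faster than every power of $\log K$. The vectors $\mathbf x_i$ either list every binary vector with $s$ ones once (*full data*), or are $M\ge K^{C_0}$ independent uniform draws of such vectors. Here $C_0$ is a large absolute constant. A number $\varepsilon\in(0,1/2)$ is fixed.

By rotational invariance, $\mathbf A^T\mathbf d^{(0)}$ is a positive multiple of a standard Gaussian vector $g$. We label the atoms so that $g_1>\dots>g_K$. Put
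$$
\ell=\log K,\qquad\theta=\frac sK,\qquad\rho=\frac LM,\qquad v=s(1-\theta),\qquad\pi_j=\binom{K-j}{s-j}\Big/\binom Ks .
$$
Here $\pi_j$ is the probability that a sample contains $j$ given atoms, and $\pi_j\sim\theta^j$ for fixed $j$. Define $m$ and $\tau$ by
$$
\pi_{m+1}<\rho\le\pi_m,\qquad\tau=\pi_{m+1}/\rho .
$$
Let $\phi$, $\Phi$, and $\bar\Phi=1-\Phi$ be the standard Gaussian density, distribution function, and tail. The capture times and their common scale are
$$
r_j=\min\{r\ge1:p_j^{(r)}\ge3/4\},\qquad R=\frac{2\sqrt v}{(1-2\theta)\,\bar\Phi^{-1}(\rho)\sqrt{2\ell}} .
$$

Positive constants $c,C$ may depend on $\varepsilon$. The symbol $\tilde O$ hides a fixed power of $\ell$. A quantity is *negligible* if it is eventually smaller than every power of $1/K$. "With high probability" means with probability tending to one. All estimates are uniform in $r$.

### 2.2. The staircase

**Theorem 2.1 (Number of captured atoms).** *Let $s\le K^{1-\varepsilon}$ and $1/K\le\rho\le\theta$. With high probability there is a time $r_*\sim r_1\sim R$ such that, for all $r\ge r_*$,*
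$$
\min_{k\le m}p_k^{(r)}\ge1-o(1),\qquad\max_{k>m}p_k^{(r)}\le\tau+o(1),
$$
$$
\big\|\mathbf m^{(r)}-\bar{\mathbf y}-(\mathbf a_1+\dots+\mathbf a_m)\big\|_2^2\le C\tau+o(1).
$$

Note that $1\le m\le1/\varepsilon$. For $\rho=1/K$ we have $\bar\Phi^{-1}(\rho)\sim\sqrt{2\ell}$ and $\pi_2/\rho=s(s-1)/(K-1)$. This gives the following.

**Corollary 2.2 (The original selection rule).** *Let $L=M/K$ and $s\le K^{1-\varepsilon}$. With high probability, $r_*\sim r_1\sim\sqrt s/\log K$, and the following hold for all $r\ge r_*$.*

1. *If $s\le t\sqrt K$ for a fixed $t<1$, then $p_1^{(r)}=1-o(1)$ and all other frequencies are at most $t^2+o(1)$.*
2. *If $s\ge\sqrt K+1$, then both $p_1^{(r)}$ and $p_2^{(r)}$ are $1-o(1)$.*
3. *If $s=K^{\beta+o(1)}$ with $1/(1-\beta)\notin\mathbb Z$, then $\mathbf m^{(r)}-\bar{\mathbf y}$ is within $o(1)$ of $\mathbf a_1+\dots+\mathbf a_{\lfloor1/(1-\beta)\rfloor}$.*

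### 2.3. Exact recovery at linear sparsity

Let $\theta'=(s-1)/(K-1)$ and $p^*=(1,\theta',\dots,\theta')$.

**Theorem 2.3 (Matched selection size).** *Let $L=sM/K$ and $s\le(1/2-\varepsilon)K$. With high probability there is a time $r_*\sim r_1\sim R$ such that, for all $r>r_*$,*
$$
\|p^{(r)}-p^*\|_\infty\le K^{-20},\qquad\Big\|\frac{\mathbf m^{(r)}-(\theta'/\theta)\,\bar{\mathbf y}}{1-\theta'}-\mathbf a_1\Big\|_2\le K^{-10}.
$$
*For full data both errors are zero, and the selected samples are exactly those containing $\mathbf a_1$.*

Success is guaranteed by one event for the data and one event for the unordered coordinates of $g$. The coupon-collector argument of [5] therefore applies. With high probability, the outputs of $(1+\varepsilon)K\log K$ independent runs include every atom, to this accuracy.

**Remark 2.4.** The theorem fails at $s=K/2$. For full data, replacing $g$ by $-g$ then replaces each selected set by its complement, and $p^{(r)}$ by $\mathbf 1-p^{(r)}$. So $g$ and $-g$ cannot both succeed under arbitrary tie-breaking.

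Both theorems are proved at the end of Section 3.

## 3. The moving pole and convergence

### 3.1. Selections

Let $x$ be uniform on the set $\Omega$ of binary vectors with $s$ ones. A *$\rho$-selection* for $w\in\mathbb R^K$ is a function $\chi:\Omega\to[0,1]$ of mean $\rho$ such that, for some threshold $\alpha$, we have $\chi=1$ where $\langle w,x\rangle>\alpha$ and $\chi=0$ where $\langle w,x\rangle<\alpha$. We call $p$ a *$\nu$-update* of $w$ if
$$
\|\rho p-\mathbb E[x\chi]\|_\infty\le\nu
$$
for such a $\chi$. These notions are unchanged under $w\mapsto\mu\mathbf 1+\lambda w$ with $\lambda>0$. For full data, each step of $g\mapsto p^{(1)}\mapsto p^{(2)}\mapsto\cdots$ is a $0$-update.

**Lemma 3.1 (Sampling).** *For independent data, with high probability every step of every run is an $O(K^{3/2}/\sqrt M)$-update, and $\|\bar{\mathbf y}-\theta\mathbf A\mathbf 1\|_2\le K^{3/2}/\sqrt M$.*

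*Proof.* Intersections of three half-spaces have VC dimension $O(K)$. By the VC inequality [15, §8.3], with high probability their empirical and true probabilities all differ by at most $\nu_0=K/\sqrt M$. This gives the bound on $\bar{\mathbf y}$. It also controls, to within $\nu_0$, each coordinate of the integral of $(1,x)$ over $\{\langle w,x\rangle>\alpha\}$.

For the tie set $H=\{\langle w,x\rangle=\alpha\}$, consider the compact convex set $\{\mathbb E[(1,x)\psi\mathbf 1_H]:0\le\psi\le1\}$. Its support function at a unit vector $u$ is
$$
\int_0^{\sqrt{K+1}}\mathbb P\big(H,\ \langle u,(1,x)\rangle>t\big)\,dt .
$$
It is therefore within Hausdorff distance $\sqrt{K+1}\,\nu_0$ of its empirical version. So some selection $\chi$ with threshold $\alpha$ has $\mathbb E[(1,x)\chi]$ within $O(\sqrt K\nu_0)$ of $(\rho,\rho p)$ in every coordinate. Raising or lowering $\chi$ in the order of the scores corrects its mean to $\rho$ at the same cost. ∎

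Let $\Omega_j=\{x:x_1=\dots=x_j=1\}$. The next lemma shows that, once $j$ atoms dominate, IAR runs as a smaller copy of itself on $\Omega_j$.

**Lemma 3.2 (Conditioning).** *Let $\rho\le\pi_j$. Suppose that, for some $\alpha'$,*
$$
\mathbb P(\Omega_j,\ \langle w,x\rangle>\alpha')\ge\rho-\nu,\qquad\mathbb P(\Omega_j^c,\ \langle w,x\rangle>\alpha')\le\nu .
$$
*If $p$ is a $\nu'$-update of $w$, then $p_k\ge1-(\nu+\nu')/\rho$ for $k\le j$. Moreover, $(p_k)_{k>j}$ is a $(2\nu+\nu')/\pi_j$-update of $(w_k)_{k>j}$ for the parameters $(K-j,\ s-j,\ \rho/\pi_j)$.*

*Proof.* If $\alpha>\alpha'$, the second hypothesis gives $\mathbb E[\chi;\Omega_j^c]\le\nu$. If $\alpha\le\alpha'$, the first gives the same bound. Now restrict $\chi$ to $\Omega_j$ and raise it there, in the order of the scores, until its mass is $\rho$. ∎

We also use Bernstein's inequality without replacement, which follows from [8, Theorem 4]. If $x$ indicates a uniform $n$-subset of a set $I$ and $|c_k|\le B$, then
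$$
\mathbb P\Big(\Big|\sum_{k\in I}c_k\Big(x_k-\frac n{|I|}\Big)\Big|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\frac n{|I|}\sum c_k^2+2Bt}\Big).\tag{1}
$$

### 3.2. One refinement step

Let $I$ omit a bounded number of indices, let $B$ be a fixed power of $\ell$, and let $K^{-4/5}\le\delta\le K^{-3/4}$. Write $\bar w$ for the mean of $w$ on $I$, and put $u_k=w_k-\bar w$. We call $w$ *$(B,\delta)$-regular on $I$* if
$$
\max_{k\in I}|w_k|\le B,\qquad\bar w=o(1),\qquad\frac1K\sum_{k\in I}w_k^2=1+o(1),
$$
and if it satisfies the non-lattice condition
$$
\frac1K\sum_{k\in I}\big(1-\cos(\omega+tu_k)\big)\ge c\min(1,\omega^2+t^2)\qquad\text{for }|\omega|\le\pi,\ |t|\le c/\delta.\tag{2}
$$

**Lemma 3.3 (One step).** *There are absolute constants $b\ge5$ and $C_1\ge20$ with the following property. Let $1/(2K)\le\rho\le\theta\le1/2-\varepsilon$, with either $\rho=\theta$ or $\theta\ell\to0$. Let $p$ be a $\nu$-update of $w$, in one of two cases.*

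- ***Flat:*** *$w$ is $(\ell^b,\delta)$-regular on $I=\{1,\dots,K\}$, and $\nu\le K^{-10}$.*
- ***Peaked:*** *$w$ is $(\ell^3,\delta)$-regular on $I=\{2,\dots,K\}$, $\ell^b<w_1\le30\sqrt{s\ell}$, and $\nu\le K^{-C_1}$.*

*Then $p=\mu\mathbf 1+\lambda w'$ with $0<\lambda\le C\theta\sqrt{\ell/s}$, and $w_k'=F(w_k)+e_k$ for $k\in I$. Here*
$$
F(0)=0,\quad F'(0)=1,\quad F''=2\kappa+\tilde O(1/s)\text{ on }[-B,B],\quad|\kappa|\le C\sqrt{\ell/s},\tag{3}
$$
$$
\max_{k\in I}|e_k|=\tilde O(\delta),\qquad\frac1K\sum_{k\in I}|e_k|\le\frac{C\ell^{4/3}}{\sqrt s}\,\delta.\tag{4}
$$
*In the flat case,*
$$
\kappa=(1+o(1))\frac{(1-2\theta)\,\bar\Phi^{-1}(\rho)}{2\sqrt v}.\tag{5}
$$
*In the peaked case,*
$$
w_1'\ge w_1\big(1+c\min(1,w_1/\sqrt s)\big).\tag{6}
$$

The proof is in Section 5. We now fix $C_0$ so that both errors in Lemma 3.1 are at most $K^{-C_1-2}$, and we work on the event of that lemma.

### 3.3. Capture of the leading atoms

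Let $T_\gamma(t)=t/(1-\gamma t)$. By (3), one step is close to $T_\kappa$. Since $T_\kappa\circ T_\gamma=T_{\gamma+\kappa}$, successive steps only move the pole.

**Theorem 3.4 (Moving pole).** *Under the hypotheses of Theorem 2.1 or Theorem 2.3, the following hold with high probability for $1\le j\le m$.*

1. *There are numbers $\mu_r$, $\lambda_r>0$, and $\gamma_r$, with $\gamma_{r_j-1}=1/g_j+O(\ell^{-4})$, such that*
$$
p_k^{(r)}=\mu_r+\lambda_rT_{\gamma_r}\big(g_k+\tilde O(s^{-1/4})\big)\qquad\text{for }k>j,\ 1\le r<r_j .
$$
2. *With $r_0=0$ and $1/g_0=0$,*
$$
r_j-r_{j-1}=(1+o(1))\frac{2\sqrt v}{(1-2\theta)\,\bar\Phi^{-1}(\rho/\pi_{j-1})}\Big(\frac1{g_j}-\frac1{g_{j-1}}\Big).
$$
3. *There is a time $r_*\sim r_1\sim R$ with $p_k^{(r_*)}\ge1-K^{-20}$ for all $k\le m$. If $\rho=\theta$, then $\|p^{(r_*)}-p^*\|_\infty\le K^{-20}$.*

The proof is in Section 4. It remains to control the iteration for all times after $r_*$.

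### 3.4. Stability after the last capture

*Proof of Theorem 2.3.* Suppose that $\|p^{(r)}-p^*\|_\infty\le K^{-20}$. Then
$$
\langle p^{(r)},x\rangle=s\theta'+(1-\theta')x_1+O(K^{-19})\qquad(x\in\Omega).
$$
Since $\mathbb Ex_1=\rho$, the only $\rho$-selection is $\chi=x_1$. Hence $p^{(r+1)}$ is within $K^{-21}$ of $p^*$, and it equals $p^*$ for full data. Induction from $r_*$ gives the first bound. The second follows from $p^*-\theta'\mathbf 1=(1-\theta')(1,0,\dots,0)$ and Lemma 3.1. ∎

*Proof of Theorem 2.1.* By passing to subsequences, we may assume that $m$ is constant and $\tau\to\tau_*$. Fix a small $\eta>0$. Each $p^{(r)}$ is within $K^{-21}$, coordinatewise, of a vector $p=\mathbb E[x\chi]/\rho$. We claim that
$$
\min_{k\le m}p_k\ge1-\eta\quad\Longrightarrow\quad\min_{k\le m}p_k^{(r+1)}\ge1-o(1).\tag{7}
$$

We first bound the number of sizable frequencies. Since $\sum p_k=s$, Maclaurin's inequality gives $\mathbb E\prod_k(p_k/\theta)^{x_k}\le1$. Jensen's inequality for the measure $\chi\,d\mathbb P/\rho$ then gives
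$$
\sum_k\big(p_k\log(p_k/\theta)-p_k+\theta\big)\le\log(1/\rho)\le\ell .
$$
Each summand is at least $(p_k-\theta)^2/(2\max(p_k,\theta))$. It is also at least $c\ell p_k$ when $p_k\ge\sqrt\theta$. Therefore
$$
\sum_{p_k\ge\sqrt\theta}p_k\le C,\qquad\sum_{p_k<\sqrt\theta}(p_k-\theta)^2\le2\ell\sqrt\theta.\tag{8}
$$

By (8) and a union bound, outside an event of probability $O_\eta(\theta^{m+2})=o(\rho)$ a sample contains at most $2m+3$ indices with $p_k\ge\sqrt\theta$, and at most $m+1$ with $p_k\ge\eta$. The sum of $(p_k-\theta)x_k$ over the indices with $p_k<\sqrt\theta$ has mean $O(\theta)$. By (1), it deviates from this mean by $\eta$ with negligible probability. So, outside an exceptional event of probability $o(\rho)$, the score of a sample is
$$
\langle p^{(r)}-\theta\mathbf 1,x\rangle=\sum_{p_k\ge\eta}p_kx_k+O(\eta),
$$
with at most $m+1$ nonzero terms.

Let $p'\ge p''$ be the two largest $p_k$ with $k>m$, attained at $k'$ and $k''$. Splitting according to $\Omega_m$ gives
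$$
p'\le\tau+m\eta,\qquad p'+p''\le1+\pi_{m+2}/\rho+m\eta.\tag{9}
$$
Nonexceptional samples outside $\Omega_m$ score at most $m-1+p'+p''+O(\eta)$. We compare them with a family inside $\Omega_m$.

- If $\tau_*<1/2$, take all of $\Omega_m$. Its nonexceptional scores are at least $m-O(\eta)$.
- If $1/2\le\tau_*<1$, take the samples in $\Omega_m$ containing $k'$ or $k''$. This family has probability $2\pi_{m+1}-\pi_{m+2}$, and its nonexceptional scores are at least $m+p''-O(\eta)$.
- If $\tau_*=1$, take the samples in $\Omega_m$ containing $k'$. Their nonexceptional scores are at least $m+p'-O(\eta)$.

Each family has probability at least $(1-o(1))\rho$. By (9), its margin over the samples outside $\Omega_m$ is, up to $O(\eta)$, at least $1-2\tau_*$, $1-\tau_*$, or $1/2$, respectively. For small $\eta$ the margin is positive, so Lemma 3.2 applies with $\nu=o(\rho)$. This proves (7).

Induction from $r_*$ now gives the first assertion. The second is (9) with $o(1)$ in place of $\eta$. The third follows from (8), which gives $\sum_{k>m}(p_k-\theta)^2\le Cp'+2\ell\sqrt\theta$. ∎

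## 4. Proof of Theorem 3.4

With high probability, the initial vector has the following properties.

- **(G1)** We have $g_j\sim\sqrt{2\ell}$ and $g_j-g_{j+1}\ge1/\ell$ for $j\le m$, and $\max_k|g_k|\le2\sqrt\ell$.
- **(G2)** The empirical mean of $g$ is $o(1)$, and its mean square is $1+o(1)$. At most $Ke^{-\sqrt\ell/2}$ coordinates have $|g_k|>\ell^{1/4}$.
- **(G3)** Every interval $J\subset[-1,1]$ of length at least $K^{-9/10}$ contains at least $K|J|/10$ coordinates.

These follow from the Poisson limit for Gaussian extremes [10], the law of large numbers, Markov's inequality, and a Chernoff bound on a grid.

We set $w^{(0)}=g$ and write $p^{(r)}=\mu_r\mathbf 1+\lambda_rw^{(r)}$, with $\mu_r,\lambda_r$ supplied by Lemma 3.3. Put $t_0=0$. Let $t_j'$ and $t_j$ be the first times from $t_{j-1}$ on at which $w_j^{(r)}$ exceeds $\ell^b$ and $30\sqrt{s\ell}$, respectively.

During *stage $j$*, that is, for $t_{j-1}\le r<t_j$, we apply Lemma 3.3 to the coordinates $k\ge j$ with parameters $(K-j+1,\ s-j+1,\ \rho/\pi_{j-1})$. The hypothesis "$\rho\le\theta$" holds for these parameters because $\rho\le\pi_j$. Bounded changes in $K$ and $s$ do not affect the estimates, and we keep the same cutoffs. We use the flat case before $t_j'$ and the peaked case from then on. Write $F_r$ and $\kappa_r$ for the output of the lemma, and put $\gamma_r=\sum_{r'<r}\kappa_{r'}$.

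The proof is an induction on $r$. Assuming that the lemma applied at all earlier times, Steps 1–3 describe the current iterate, and Step 4 shows that the lemma applies again.

**Step 1: The Möbius law.** For $k>j$, and also for $k=j$ when $r\le t_j'$, we claim that
$$
w_k^{(r)}=T_{\gamma_r}(\hat g_k),\qquad\gamma_r\hat g_k<1,\qquad|\hat g_k-g_k|\le r\cdot\tilde O(s^{-3/4}),\tag{10}
$$
where $\hat g_k$ depends on $r$.

Suppose that this holds at time $r$. The bounds (11) below, at that time, give $|\gamma_r|\le\ell^{-1/2}$ and $|\hat g_k|\le3\sqrt\ell$. Hence
$$
1+\gamma_rw_k^{(r)}=(1-\gamma_r\hat g_k)^{-1}\ge1/4 .
$$
By (3) and (4),
$$
w_k^{(r+1)}=T_{\kappa_r}(w_k^{(r)})+\tilde O(s^{-3/4})=T_{\gamma_{r+1}}(\hat g_k)+\tilde O(s^{-3/4}).
$$
For $t$ between $T_{\gamma_{r+1}}(\hat g_k)$ and $w_k^{(r+1)}$ we have $1+\gamma_{r+1}t\ge1/5$. So the inverse map $T_{-\gamma_{r+1}}$ has derivative at most $25$ there, and applying it proves (10) at time $r+1$.

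**Step 2: The motion of the pole.** In a flat phase, (5) gives $\kappa_r\ge c/\sqrt s$, and (10) gives
$$
1/w_j^{(r)}=1/\hat g_j-\gamma_r>0 .
$$
Thus $\gamma_r$ increases until it is within $O(\ell^{-b})$ of $1/g_j$, and the phase ends there.

In a peaked phase, (6) shows that $w_j$ doubles within $O(1+\sqrt s/w_j)$ steps. The phase therefore lasts $O(\sqrt s\,\ell^{-b})$ steps. By (3), it contributes $O(\ell^{-4})$ to $\sum|\kappa_r|$.

It follows that $\gamma_r=1/g_j+O(\ell^{-4})$ for $t_j'\le r\le t_j$. Moreover, for all $r\le t_j$,
$$
r\le C\sqrt{s/\ell},\qquad\gamma_r\ge0,\qquad\sum_{r'<r}|\kappa_{r'}|\le1/g_j+O(\ell^{-4}).\tag{11}
$$
In particular, $\hat g_k=g_k+\tilde O(s^{-1/4})$.

**Step 3: Regularity.** For $k>j$, (G1) and (11) give $1-\gamma_r\hat g_k\ge\ell^{-3/2}/3$. Hence $|w_k^{(r)}|\le\ell^3$. If $|g_k|\le\ell^{1/4}$, then $w_k^{(r)}=(1+o(1))g_k+o(1)$. With (G2), this gives the required mean and mean square. It remains to prove (2).

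Let $G_r=F_{r-1}\circ\dots\circ F_0$. On $[-2,2]$ we have $|F_r'-1|\le4|\kappa_r|+\tilde O(1/s)$. By (11), it follows that $G_r(0)=0$ and $G_r'=1+o(1)$ on $[-1,1]$. The second bound in (4) gives, inductively,
$$
\frac1K\sum_{|g_k|\le1}\big|w_k^{(r)}-G_r(g_k)\big|\le\delta_r:=K^{-4/5}\Big(1+\frac{C\ell^{4/3}}{\sqrt s}\Big)^r.\tag{12}
$$
By (11), $\delta_r\le K^{-4/5}e^{C\ell^{5/6}}\le K^{-3/4}$. We prove (2) with $\delta=\delta_r$.

Let $|t|\le1/\delta_r$ and $H=\min(1,|\omega|+|t|)$. Consider the phase $\psi(y)=\omega+t(G_r(y)-\bar w)$ on $[-1,1]$. If $|t|\le|\omega|/6$, it stays at distance at least $|\omega|/2\ge cH$ from $2\pi\mathbb Z$.

Otherwise, cut $[-1,1]$ into intervals of length $d=2/\lceil2\max(1,|t|)\rceil$. On each interval, $\psi$ varies by at most $2$, and its values on the first and last thirds differ by at least $|t|d/6$. On one of those thirds it therefore stays at distance at least $|t|d/12\ge cH$ from $2\pi\mathbb Z$.

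In both cases, (G3) provides $c_1K$ indices for which $\psi(g_k)$ is at distance at least $c_1H$ from $2\pi\mathbb Z$, where $c_1>0$ is absolute. By (12), at least half of them satisfy $|w_k^{(r)}-G_r(g_k)|\le2\delta_r/c_1$. If $|t|\le c_1^2/(4\delta_r)$, replacing $G_r(g_k)$ by $w_k^{(r)}$ moves their phases by at most $c_1H/2$. This proves (2).

**Step 4: Captured atoms stay captured.** In stage 1 there is nothing more to check, so let $j\ge2$. Then $\theta\le K^{-\varepsilon}$. Center $w^{(r)}$ by its mean over $k>j$ to obtain $u$, and put $W=\sum_{k>j}u_kx_k$. Conditionally on $x_1,\dots,x_j$, inequality (1) gives
$$
\mathbb P\big(|W|\ge10\sqrt{s\ell}\big)\le K^{-30},\qquad\mathbb P\big(|W|\ge\ell\sqrt s\big)\text{ is negligible}.\tag{13}
$$

At $r=t_{j-1}$ we have $w_k^{(r)}\ge30\sqrt{s\ell}$ for $k<j$, and $|w_j^{(r)}|\le\ell^3$. Lemma 3.2 applies to $u$ on $\Omega_{j-1}$, with $\alpha'=\sum_{k<j}u_k-15\sqrt{s\ell}$ and $\nu=K^{-30}$. The coordinates $k\ge j$ therefore undergo a $K^{-20}$-update. This suffices, because the first step of a stage is flat.

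Lemma 3.2 also gives $p_k^{(r+1)}\ge1-K^{-20}$ for $k<j$. The coordinates with $w_k^{(r+1)}=\tilde O(1)$ have frequencies within $\tilde O(\lambda_{r+1})=o(1)$ of each other. Since all frequencies sum to $s$,
$$
p_k^{(r+1)}\le\theta+o(1)\qquad\text{whenever }w_k^{(r+1)}=\tilde O(1).\tag{14}
$$
This bound holds in stage 1 as well. For $k<j$ it follows that
$$
w_k^{(r+1)}\ge\frac1{4\lambda_{r+1}}-\ell^3\ge\ell^2\sqrt s .
$$

At later times of the stage, we may thus take $\alpha'=\sum_{k<j}u_k-\frac12\ell^2\sqrt s$ with negligible $\nu$. The coordinates $k\ge j$ then undergo a $K^{-C_1}$-update, and the last display is reproduced. This completes the induction.

**Step 5: The capture times.** The first application of Lemma 3.2 in Step 4 works at every time $t_j$ with $j\le m$, now on $\Omega_j$ and with $W$ summed over $k>j$. It gives $p_k^{(t_j+1)}\ge1-K^{-20}$ for $k\le j$. Together with (14), this shows that $t_j'<r_j\le t_j+1$. Part 1 follows from Steps 1 and 2.

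By (G1), $1/g_j-1/g_{j-1}\ge c\ell^{-2}$. Hence Step 2 and (5) show that $t_j'-t_{j-1}$ is asymptotic to the expression in part 2. That expression is at least $c\sqrt s\,\ell^{-5/2}$, so the peaked phases are of lower order. This proves part 2.

Finally, put $r_*=t_m+1$. For $j\ge2$ we have $\bar\Phi^{-1}(\rho/\pi_{j-1})\ge c\sqrt\ell$ and $1/g_j-1/g_{j-1}=o(\ell^{-1/2})$. Therefore $r_*\sim r_1\sim R$. If $\rho=\theta$, then $m=1$, and the selection on $\Omega_1$ has mean $\rho/\pi_1=1$. Lemma 3.2 then gives $\|p^{(r_*)}-p^*\|_\infty\le K^{-20}$. ∎

## 5. Proof of the One-Step Lemma 3.3

Put $u=w-\bar w\mathbf 1$, $Z=\langle u,x\rangle$, and $V=\theta(1-\theta)\sum_{k\in I}u_k^2\sim v$. Let $z\sqrt V$ be the threshold of $\chi$ for $Z$. Set $a=0$ in the flat case and $a=u_1/\sqrt V$ in the peaked case. Define
$$
D=\theta\phi(z-a)+(1-\theta)\phi(z).
$$
By (1), both $|z|$ and $a$ are at most an absolute constant times $\sqrt\ell$. We use Theorem A.1 throughout, conditionally on $x_1$ in the peaked case. Its part (c) gives
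$$
\rho=(1+o(1))\big(\theta\bar\Phi(z-a)+(1-\theta)\bar\Phi(z)\big).
$$
Hence $D\le C\sqrt\ell\,\rho$. In the flat case, it also follows that $z\sim\bar\Phi^{-1}(\rho)\ge c$ and $D\ge c\rho$.

**Step 1: The smoothed update.** Let $\sigma=\ell^{2/3}\delta$ and $\chi_\sigma=\Phi((Z-z\sqrt V)/\sigma)$. Theorem A.1(b) provides a function $h$ such that, for $k,l\in I$ and up to a negligible error,
$$
\mathbb E[(x_k-x_l)\chi_\sigma]=\int_{u_l}^{u_k}h .
$$
With $h_0=h(-\bar w)$, this function satisfies
$$
h_0=\frac{\theta(1-\theta)D}{\sqrt V}\big(1+\tilde O(s^{-1/2})\big),\qquad\frac{h'}{h_0}=2\kappa+\tilde O(1/s),
$$
where
$$
\kappa=\frac{1-2\theta}{2\sqrt V}\cdot\frac{\theta(z-a)\phi(z-a)+(1-\theta)z\phi(z)}D .
$$

Take $F(y)=h_0^{-1}\int_0^yh(t-\bar w)\,dt$ and $\lambda=h_0/\rho$. This gives (3), (5), and the bound on $\lambda$. With $\Delta=\chi-\chi_\sigma$ and a suitable $\mu$, the errors are
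$$
e_k=h_0^{-1}\,\mathbb E[(x_k-\theta)\Delta]+O(K^{-2}).
$$
Here we used $\nu/h_0=O(K^{-2})$. In the flat case this holds because $h_0\ge cK^{-2}$. In the peaked case $h_0\ge K^{-C_2}$ for an absolute $C_2$, and we choose $C_1\ge C_2+2$.

**Step 2: The smoothing error.** At every point, including ties,
$$
|\Delta|\le2\phi\big((Z-z\sqrt V)/\sigma\big).
$$
Theorem A.1(a) therefore gives $\mathbb E|\Delta|\le C\sigma D/\sqrt V\le C\sigma h_0/\theta$.

The same bound holds conditionally on $x_k=1$ for $k\in I$. Indeed, this conditioning deletes one index, shifts $z$ by $\tilde O(s^{-1/2})$, and, in the peaked case, changes the law of $x_1$ by bounded factors. Since $|x_k-\theta|\le x_k+\theta$, we obtain $|e_k|\le C\sigma$.

For the average error we use the argument behind the level-1 inequality [12, §5.4]. Choose signs $c_k$, $k\in I$, such that $U=\sum_{k\in I}c_k(x_k-\theta)$ satisfies
$$
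\sum_{k\in I}\big|\mathbb E[(x_k-\theta)\Delta]\big|=\mathbb E[U\Delta].
$$
By (1), $|U|\le\ell^{2/3}\sqrt s$ outside an event of negligible probability. Hence
$$
\frac1K\sum_{k\in I}|e_k|\le\frac{C\ell^{2/3}\sqrt s\,\sigma}{K\theta}+O(K^{-2})\le\frac{C\ell^{4/3}\delta}{\sqrt s}.
$$
This proves (4).

**Step 3: The gain of the leading atom.** Consider the peaked case, and choose $l\in I$ with $|w_l|\le2$. Let $W$ be the sum of $u_k$ over a uniform $(s-1)$-subset of $I\setminus\{l\}$. Exchanging the indices $1$ and $l$, as in the monotonicity argument of [5], gives
$$
\mathbb E[(x_1-x_l)\chi]\ge\theta(1-\theta)\,\mathbb P\big(z\sqrt V-u_1<W<z\sqrt V-u_l\big).
$$

We apply Theorem A.1(c) and divide by $h_0$. The averages of $\phi$ over $[z-a,\ z-u_l/\sqrt V]$ and over $[z-a,z]$ agree up to a factor $1+\tilde O(s^{-1/2})$. Thus
$$
w_1'-w_l'\ge\Big(1-\frac{\ell^{b_0}}{\sqrt s}\Big)\Gamma\,(w_1-w_l)-O(K^{-2}),\qquad\Gamma=\frac1{aD}\int_{z-a}^z\phi .
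$$
The exponent $b_0$ is absolute, because here $B=\ell^3$. Fix $b=\max(5,b_0+1)$. Since $a\ge c\ell^b/\sqrt s$ and $w_l'-w_l=O(\sqrt{\ell/s})$, inequality (6) follows once we show that
$$
\Gamma\ge1+c\min(a,1).\tag{15}
$$

**Step 4: A Gaussian inequality.** Put
$$
y=\log\frac{\phi(z-a)}{\phi(z)}=\frac{a(2z-a)}2,\qquad Q=\frac{\bar\Phi(a-z)}{\bar\Phi(z)} .
$$
The condition $\rho\le\theta$ is equivalent to
$$
(1-\theta)\,\mathbb E[\chi\mid x_1=0]\le\theta\,\mathbb E[1-\chi\mid x_1=1].
$$
By Theorem A.1(c), $Q\ge(1-o(1))(1-\theta)/\theta\ge1+c$. If $\rho=\theta$, then $Q\sim(1-\theta)/\theta$.

In particular, $z>a/2$. The hazard rate $\phi/\bar\Phi$ is increasing, and it is at most $t+1$ at $t\ge0$. Therefore
$$
e^y\le Q,\qquad c\le\log Q\le(2z-a)(z+1).
$$
Either $2z-a\ge1$, or $z+1\le(a+3)/2$. In both cases, $y\ge c\min(a,1)$.

By log-concavity, $\phi(z-at)\ge\phi(z)e^{yt}$ for $0\le t\le1$. Also $D=\phi(z)(1+\theta(e^y-1))$. Hence
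$$
\frac1\Gamma\le\frac y{e^y-1}+\theta y .
$$
If $y\le6\varepsilon$, the right side is at most $1-\varepsilon y+y^2/12\le1-\varepsilon y/2$.

Now let $y>6\varepsilon$. If $\theta\ell\to0$, then $\theta y=o(1)$, and the right side is at most $1-c$. If $\rho=\theta$, then $e^y\le Q$ gives $\theta\le(1+o(1))/(e^y+1)$, so
$$
\frac1\Gamma\le(1+o(1))\Big(\frac y{e^y-1}+\frac y{e^y+1}\Big)=(1+o(1))\frac y{\sinh y}\le1-c .
$$
This proves (15) and the lemma. ∎

## 6. Conclusions

At growing sparsity, the selection size determines what IAR learns. A run captures atoms one at a time, in the order of their initial correlations, until too few samples contain them all. The rule $L=M/K$ isolates one atom only below $s=\sqrt K$, while the rule $L=sM/K$ does so up to linear sparsity. In both cases, the motion of a single pole gives the number of iterations, including its leading constant.

Our results do not cover sparsity between a constant and powers of $\log K$, or nonorthogonal dictionaries. The sample exponent $C_0$ is large and has not been optimized. When $\tau$ stays away from zero, we bound the frequencies of the remaining atoms but do not identify their limits.

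## Appendix A. A local limit theorem for the selection step

The proof combines exponential tilting with the representation of a random subset by conditioned Bernoulli variables, which goes back to Erdős and Rényi [6]. See [9] for related tail estimates. We also need the smooth dependence on the coordinate given in part (b).

**Theorem A.1.** *Let $\theta\le1/2$, and let $w$ be $(B,\delta)$-regular on $I$. Put $V=\theta(1-\theta)\sum_{k\in I}u_k^2$ and $\sigma=\ell^{2/3}\delta$. Let $I'\subset I$ omit a bounded number of indices. Let $x$ indicate a uniform $n$-subset of $I'$, where $n=s+O(1)$, and put $W=\sum_{k\in I'}u_kx_k$. The following hold uniformly for $|z|\le\ell$.*

*(a) We have*
$$
\mathbb E\big[\sigma^{-1}\phi\big((W-z\sqrt V)/\sigma\big)\big]=V^{-1/2}\phi(z)\big(1+\tilde O(s^{-1/2})\big).
$$

*(b) There is a smooth real function $h$ on $[-2B,2B]$ such that, for $k,l\in I'$ and up to a negligible error,*
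$$
\mathbb E\big[(x_k-x_l)\,\Phi\big((W-z\sqrt V)/\sigma\big)\big]=\int_{u_l}^{u_k}h .
$$
*With $h_*=\theta(1-\theta)V^{-1/2}\phi(z)$, it satisfies*
$$
h=h_*\big(1+\tilde O(s^{-1/2})\big),\qquad h'=h_*\Big(\frac{(1-2\theta)z}{\sqrt V}+\tilde O(1/s)\Big).
$$

*(c) Let $J$ be an interval or half-line, open or closed, of length at least $V^{-1/2}$, whose finite endpoints are $O(\sqrt\ell)$. Then*
$$
\mathbb P(W/\sqrt V\in J)=\big(1+\tilde O(s^{-1/2})\big)\int_J\phi .
$$

*Proof.* Let $\xi_k$, $k\in I'$, be independent Bernoulli variables of mean $\theta$, and let $\mathcal N$ be an independent standard Gaussian. Put $S=\sum\xi_k$ and $Y=\sum u_k\xi_k+\sigma\mathcal N$. Given $S=n$, the vector $\xi$ has the law of $x$. By Stirling's formula, $\mathbb P(S=n)=(2\pi v)^{-1/2}(1+O(1/s))$.

Write $\zeta=z/\sqrt V+\mathrm it$, $y_k=\mathrm i\omega+\zeta u_k$, and $\varphi(y)=1-\theta+\theta e^y$. Define
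$$
\Psi(\omega,t)=\mathbb E\,e^{\mathrm i\omega(S-n)+\zeta(Y-z\sqrt V)}=e^{-\mathrm in\omega-\zeta z\sqrt V+\sigma^2\zeta^2/2}\prod_{k\in I'}\varphi(y_k).
$$
By Fourier inversion, the left side of (a) equals
$$
\frac1{4\pi^2\,\mathbb P(S=n)}\int_{-\pi}^{\pi}\int_{\mathbb R}\Psi\,dt\,d\omega.\tag{16}
$$

**Step 1 (the central region).** On the box $\mathcal B=\{|\omega|,|t|\le\ell/\sqrt s\}$ we have $y_k=\tilde O(s^{-1/2})$. We use
$$
\log\varphi(y)=\theta y+\tfrac12\theta(1-\theta)y^2+O(\theta|y|^3),\qquad\sum_{k\in I'}u_k=\tilde O(1),\qquad\theta|I'|-n=O(1).
$$
These give
$$
\Psi=e^{-z^2/2-v\omega^2/2-Vt^2/2}\big(1+\tilde O(s^{-1/2})\big)\qquad\text{on }\mathcal B.\tag{17}
$$

**Step 2 (the outer region).** The identity
$$
|\varphi(y)|^2=\varphi(\Re y)^2-2\theta(1-\theta)e^{\Re y}(1-\cos\Im y)
$$
implies
$$
|\Psi(\omega,t)|\le\Psi(0,0)\exp\Big(-\frac{\sigma^2t^2}2-c\theta\sum_{k\in I'}\big(1-\cos(\omega+tu_k)\big)\Big).
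$$
Condition (2) survives the deletion of boundedly many indices, since each summand is $O(B^2\min(1,\omega^2+t^2))$. Outside $\mathcal B$, the exponential is therefore at most $e^{-c\ell^2}$ for $|t|\le c/\delta$. Its integral over $|t|>c/\delta$ is $O(\sigma^{-1}e^{-c\ell^{4/3}})$. So the outer region contributes $\Psi(0,0)$ times a negligible factor. Part (a) now follows from (16) and (17).

**Step 3 (dependence on the coordinate).** By symmetry, $\mathbb E[\xi_k-\xi_l;\ S=n]=0$. So the function $y\mapsto\mathbb E[\xi_k-\xi_l;\ S=n,\ Y>y]$ has Gaussian decay at both ends. Its two-sided Laplace transform is $\zeta^{-1}\mathbb E[(\xi_k-\xi_l)e^{\zeta Y};\ S=n]$. Hence the left side of (b) is given by (16), with the two factors $\varphi(y_k)\varphi(y_l)$ replaced by
$$
\theta(1-\theta)\,\frac{e^{y_k}-e^{y_l}}\zeta=O(B).
$$
By Step 2, the outer region is again negligible. On $\mathcal B$, the new integrand is
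$$
\Psi\int_{u_l}^{u_k}\Lambda'(\mathrm i\omega+\zeta u)\,du,\qquad\Lambda(y)=\frac{\theta e^y}{\varphi(y)} .
$$
We therefore define
$$
h(u)=\frac1{4\pi^2\,\mathbb P(S=n)}\iint_{\mathcal B}\Psi\,\Lambda'(\mathrm i\omega+\zeta u)\,dt\,d\omega .
$$
This is real, by the symmetry $(\omega,t)\mapsto(-\omega,-t)$. For the arguments that occur,
$$
\Lambda'=\theta(1-\theta)\big(1+\tilde O(s^{-1/2})\big),\qquad\Lambda''=\theta(1-\theta)\big(1-2\theta+\tilde O(s^{-1/2})\big).
$$
The estimate for $h$ follows from (17). Differentiation in $u$ introduces the factor $\zeta=\tilde O(s^{-1/2})$. Its imaginary part $\mathrm it$ integrates to zero against the main term of (17), which gives the estimate for $h'$.

**Step 4 (intervals).** Integrate (a) over $J\cap[-\ell,\ell]$, and bound the tails by (1). This proves (c) with $W+\sigma\mathcal N$ in place of $W$. Removing the noise costs, at each finite endpoint $z$ of $J$, at most
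$$
2\,\mathbb E\,\phi\big((W-z\sqrt V)/\sigma\big)\le C\sigma V^{-1/2}\phi(z)\le C\sigma\int_J\phi .
$$
Since $\sigma=\tilde O(s^{-3/4})$, part (c) follows. ∎

## References

[1] A. Anandkumar, R. Ge, D. Hsu, S. Kakade, and M. Telgarsky, *Tensor decompositions for learning latent variable models*, J. Mach. Learn. Res. 15 (2014).

[2] S. Arora, R. Ge, and A. Moitra, *New algorithms for learning incoherent and overcomplete dictionaries*, COLT, 2014.

[3] Y. Bai, Q. Jiang, and J. Sun, *Subgradient descent learns orthogonal dictionaries*, ICLR, 2019.

[4] S. Chen, H. Sheen, X. Xiong, T. Wang, and Z. Yang, *Taming polysemanticity in LLMs: provable feature recovery via sparse autoencoders*, arXiv:2506.14002.

[5] A. Christie, M. Moscoso, A. Novikov, G. Papanicolaou, and C. Tsogka, *Iterative Atom Refinement: a monotonicity principle for dictionary learning*, arXiv:2609.23812.

[6] P. Erdős and A. Rényi, *On the central limit theorem for samples from a finite population*, Publ. Math. Inst. Hungar. Acad. Sci. 4 (1959).

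[7] D. Gilboa, S. Buchanan, and J. Wright, *Efficient dictionary learning with gradient descent*, ICML, 2019.

[8] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. 58 (1963).

[9] Z. Hu, J. Robinson, and Q. Wang, *Cramér-type large deviations for samples from a finite population*, Ann. Statist. 35 (2007).

[10] M. R. Leadbetter, G. Lindgren, and H. Rootzén, *Extremes and Related Properties of Random Sequences and Processes*, Springer, 1983.

[11] A. Novikov and S. White, *Dictionary learning for the almost-linear sparsity regime*, arXiv:2210.10855.

[12] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[13] M. C. Pali and K. Schnass, *Dictionary learning – from local towards global and adaptive*, arXiv:1804.07101.

[14] J. Sun, Q. Qu, and J. Wright, *Complete dictionary recovery over the sphere I, II*, IEEE Trans. Inform. Theory 63 (2017).

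[15] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
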